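# STRONG POINTWISE CONVERGENCE OF THE NEAREST NEIGHBOR ALGORITHM UNDER ERGODIC NOISE, AND THE INPUT TRAVEL IT REQUIRES

Claude

*Autonomous unpublished manuscript*

The nearest neighbor function fitting algorithm is studied when nonrandom, evenly spread inputs are applied one after another and the noise is only known to be stationary and ergodic with zero mean. Let the number of neighbors be of order $n^s$, $0<s<1$. For every $\varepsilon>0$, an explicit input sequence whose first $n$ steps have total length $O(n^\varepsilon)$ gives almost sure convergence at each interior continuity point, for every such integrable noise. Length $n^{o(1)}$ is never enough. For noises with a finite $p$th moment, $1<p<2$, the least possible length is exactly of order $(\log n)^{p/(p-1)}$. The results are applied to the identification of dynamic systems from a single run.

## 1. INTRODUCTION

The characteristic $g$ of a system is often recovered from measurements

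$$(1)\quad Y_i=g(x_i)+Z_i,\qquad i=1,2,\dots,$$

in which the inputs $x_i$ are at the disposal of the experimenter. Georgiev [7] proved that a nearest neighbor algorithm with $k_n\ge cn^t$ neighbors, $0<t<1$, is strongly pointwise consistent. His proof rests on a theorem of Pruitt [14]. It requires independent, identically distributed errors with $\mathbf E|Z_1|^{1+1/t}<\infty$.

Disturbances met in practice drift and contain periodic components. Extensions of the fixed design theory commonly replace independence by a mixing condition; see Roussas [15] and, recently, Matsuoka and Torrent [12]. One would prefer to assume only that the noise is stationary and ergodic with zero mean. The order of the measurements then becomes decisive. In the van der Corput order, for example, $x_i<1/2$ exactly when $i$ is even, so no algorithm can tell the noise $\pm(-1)^i$ from a step in $g$. Random inputs are known to weaken the effect of dependence [6], [18], but they jump across the whole range at every step, and a plant with inertia cannot follow them.

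In Section 2 we construct slowly moving nonrandom inputs, each of which works for all ergodic noises in a given moment class. If $k_n$ is of order $n^s$, a first moment is enough. If the number of neighbors is chosen from the data, between a power of $n$ and $o(n)$, then $\mathbf E|Z_1|\log^+|Z_1|<\infty$ is enough. We also determine how far an evenly spread input has to travel when the noise has a finite $p$th moment, $1\le p<2$, and $k_n$ is of order $n^s$. Section 3 treats nonlinear dynamic systems and the frequency response.

## 2. THE ALGORITHM AND ITS CONVERGENCE

In (1) the index $i$ denotes time, $g$ is a bounded function on $[0,1]$, and the $x_i$ are distinct points of $(0,1)$. We call the input *regular* if there are $\alpha,\beta>0$ such that, for every $n$, the points $x_1,\dots,x_n$ cut $[0,1]$ into intervals of length between $\alpha/n$ and $\beta/n$. These are the spacing conditions of [7]. The *travel* of the input is

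$$V_n=\sum_{i=2}^n|x_i-x_{i-1}|.$$

Let $\ell_{ni}$ be the distance from $x_i$ to the nearest of $0,x_1,\dots,x_n$ on its left. For $2\le k\le n$, let $r$ be the distance from $x$ to its $k$th nearest neighbor among $x_1,\dots,x_n$. Georgiev's algorithm, a nearest neighbor version of the estimate of Priestley and Chao [13], is

$$(2)\quad g_{n,k}(x)=\sum_{i=1}^n w_iY_i,\qquad w_i=w_i(n,k)=K\Big(\frac{x-x_i}{r}\Big)\frac{\ell_{ni}}{r}.$$

We put $w_i=0$ for other $i$. Throughout, $K$ is a continuous probability density, nondecreasing on the negative and nonincreasing on the positive half-line. We assume that it vanishes outside $[-1,1]$, so that only the nearest neighbors are used. By an *ergodic noise* we mean a strictly stationary ergodic sequence with $\mathbf E|Z_1|<\infty$ and $\mathbf EZ_1=0$.

Our inputs consist of sawtooth sweeps. Let $Q_0=1$, $Q_{j+1}/Q_j\in\{1,2\}$ and $M_j=2^j/Q_j$. Let $\varphi_j(u)\ge0$, $0\le u<Q_j$, be integers, called phases. For $0\le u<Q_j$ and $0\le v<M_j$ put

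$$(3)\quad x_i=\frac{v}{M_j}+\frac{2u+1}{2^{j+1}}\qquad\text{at time}\qquad i=2^j+uM_j+[v+\varphi_j(u)]_{M_j},$$

where $[a]_M\in\{0,\dots,M-1\}$ is the residue of $a$ modulo $M$. Thus *stage* $j$, which occupies the times $2^j\le i<2^{j+1}$, visits all odd multiples of $2^{-j-1}$ in $Q_j$ *sweeps*. During a sweep the input rises in steps of $1/M_j$ and wraps around at most once. During stage $j$ every gap equals $2^{-j}$ or $2^{-j-1}$. Hence the input is regular with $\alpha=1/2$, $\beta=2$, and

$$V_n\le3R_n,\qquad R_n=\sum_{2^j\le n}Q_j.$$

For an integer $d\ge2$ we shall use the choice

$$(4)\quad Q_j=2^{\lfloor j/d\rfloor},\qquad \varphi_j(u)=\sum_{l=2}^d q^{\,l-2}[u^l]_q,$$

where $q=q_j$ is the least prime exceeding $\max(Q_j,d)$.

The noise enters (2) through averages over sparse sets of times. Ergodic theorems for random sparse sets are due to Bourgain [3] for $p>1$, and to LaVictoire [9] for $p=1$ and sufficiently dense sets; see also [4]. Christ [5] proved an $L^1$ maximal inequality for very sparse sets built from the residues $[u^l]_q$; see also [10]. Step 4 below is his construction, and the truncation in Step 5 follows [5] and [17]. In (2), however, each point of such a set is replaced by a block of times whose length depends on $k$. Step 6 deals with these blocks.

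**Theorem 1.** *Let the input be given by (3) and (4), so that $V_n=O(n^{1/d})$. Let $\{Z_i\}$ be any ergodic noise, and let $x\in(0,1)$ be a continuity point of $g$.*

*(a) Suppose that $k_n/n^{1/d}\to\infty$, $k_n/n\to0$, and that for some $C,t_1,t_2>0$*

$$(5)\quad C^{-1}(m/n)^{t_1}\le k_m/k_n\le C(m/n)^{t_2}\qquad\text{for all } m\ge n.$$

*Then*

$$(6)\quad g_{n,k_n}(x)\to g(x)\qquad\text{with probability 1.}$$

*(b) Suppose that $\mathbf E|Z_1|\log^+|Z_1|<\infty$, $k_n'\le k_n''$, $k_n'/n^{1/d}\to\infty$ and $k_n''/n\to0$. Then*

$$(7)\quad \max_{k_n'\le k\le k_n''}|g_{n,k}(x)-g(x)|\to0\qquad\text{with probability 1.}$$

Part (a) covers every $k_n$ of order $n^s$ with $1/d<s<1$. Part (b) covers any rule that selects $k$ from the data within the stated range.

**Theorem 2.** *Let $1<p<2$ and $p'=p/(p-1)$. There is an input of the form (3) with $V_n=O((\log n)^{p'})$ that has the following property. If $k_n'\le k_n''$, $k_n'/(\log n)^{p'}\to\infty$ and $k_n''/n\to0$, then (7) holds for every ergodic noise with $\mathbf E|Z_1|^p<\infty$ and every continuity point $x\in(0,1)$ of $g$.*

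In both theorems the exceptional null set may depend on $x$.

**Proof of Theorems 1 and 2.** The letters $C$ and $c$ denote positive constants which do not depend on $n$, $k$, $j$ or the noise. Limits are taken as $n\to\infty$ over the pairs $(n,k)$ allowed in the statement under consideration. The input of Theorem 2 is chosen in Step 7 and has $R_n=O((\log n)^{p'})$. Thus in all cases $R_n/k\to0$ and $k/n\to0$.

*Step 1. The weights.* For any regular input,

$$(8)\quad \frac{\alpha(k-1)}{2n}\le r\le\frac{\beta k}{n},\qquad 0\le w_i\le\frac Ck,$$

and $w_i=0$ unless $|x_i-x|<r$. Once $r<\min(x,1-x)$, the sum $\sum w_i$ is a Riemann sum of $K$ with mesh $O(1/k)$. Hence $\sum w_i\to1$ and $\sum w_ig(x_i)\to g(x)$. It remains to prove that $\sum w_iZ_i\to0$.

For the inputs (3) we also have

$$(9)\quad \sum_i|w_i-w_{i-1}|\le CR_n/k.$$

To see this, let $2^j\le n<2^{j+1}$. The times $1,\dots,n$ split into at most $2R_n$ increasing runs, each contained in one sweep. On a run the kernel factor has variation at most $2K(0)$. It is therefore enough to check that $\ell_{ni}$ changes at most twice on a run.

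On stage $j$ we have $\ell_{ni}=2^{-j-1}$. On a stage $j'<j$, it equals $2^{-j-1}$ or $2^{-j}$ according as $x_i-2^{-j-1}$ has or has not been visited. Along a run these points differ by multiples of $1/M_{j'}$, hence by multiples of $1/M_j$. So they belong to a single sweep of stage $j$. The visited part of that sweep is a cyclic interval, and (9) follows.

*Step 2. Reduction to a maximal estimate.* We may write $Z_i=Z\circ T^i$, where $T$ is invertible, measure preserving and ergodic. For a finitely supported $\mu$ on the integers put

$$\mu f=\sum_m\mu(m)\,f\circ T^m,\qquad \hat\mu(\theta)=\sum_m\mu(m)e(m\theta),\qquad e(y)=\exp(2\pi\sqrt{-1}\,y).$$

By the spectral theorem, $\|\mu f\|_2^2=\int|\hat\mu|^2\,d\varrho_f$, where the measure $\varrho_f$ has mass $\|f\|_2^2$. Let

$$A_Lf=\frac1{2L}\sum_{-L\le m<L}f\circ T^m,\qquad f^*=\sup_{L\ge1}A_L|f|.$$

The maximal ergodic theorem gives $\mathbf P(f^*>\lambda)\le C\|f\|_1/\lambda$ and $\|f^*\|_2\le C\|f\|_2$. We shall prove that

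$$(10)\quad \limsup\sum_iw_i\,f\circ T^i\le Cf^*\qquad\text{with probability 1}$$

for every $f\ge0$ which satisfies the relevant moment condition. The proof of (10) will not use ergodicity.

This suffices. By the mean ergodic theorem, for each $\delta>0$ there is a bounded $\psi$ such that $f=|Z-\psi+\psi\circ T|$ has $\|f\|_1<\delta$. This $f$ satisfies the same moment condition as $Z$. The contribution of $\psi-\psi\circ T$ tends to zero by (9) and summation by parts. Hence

$$\mathbf P\Big(\limsup\Big|\sum w_iZ_i\Big|>\lambda\Big)\le C\delta/\lambda,$$

and $\delta$ is arbitrary.

*Step 3. The contribution of one stage.* Put

$$\gamma_j(u)=uM_j+\varphi_j(u),\qquad G_j=\frac1{Q_j}\sum_{u<Q_j}\delta_{\gamma_j(u)}.$$

All our phases satisfy $\varphi_j\le CM_j$. For (4) this holds because $q\le2dQ_j$ and $Q_j^{d-1}\le M_j$.

Let $v_0=\lfloor M_jx\rfloor$. If the point (3) has positive weight, then $|v-v_0|<M_jr+1$. Its time equals $b+\gamma_j(u)+(v-v_0)$ for some $b$ in the set

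$$B_j=\{2^j+v_0-aM_j:\ a=0,1,\dots,\lfloor C\rfloor\},$$

which does not depend on $n$ or $k$. By (8), for every integer $L\ge M_jr+1$,

$$(11)\quad \sum_{2^j\le i<2^{j+1}}w_i\,f\circ T^i\le C\,\frac{Q_jL}{k}\sum_{b\in B_j}(G_jA_Lf)\circ T^b.$$

We call $\nu_j$ *flat* if $0\le\nu_j\le C2^{-j}$ and $\nu_j(m)=0$ for $|m|>C2^j$. In that case

$$(12)\quad (\nu_jA_Lf)\circ T^b\le Cf^*\qquad\text{for all } L\ge1,\ b\in B_j.$$

Indeed, the coefficients on the left are $O(1/(2^j+L))$, and they are supported within distance $O(2^j+L)$ of the origin.

*Step 4. Exponential sums.* In Steps 4–6 the input is that of Theorem 1. We show that there are $\sigma_j\ge G_j$ and a flat $\nu_j$ with

$$(13)\quad \sup_\theta|\hat\sigma_j(\theta)-\hat\nu_j(\theta)|\le CQ_j^{-1/2}.$$

We use Weil's bound ([11], Theorem 5.38). If $q>d$ is prime and $0\ne\xi\in(\mathbb Z/q)^d$, then

$$c_\xi=\frac1q\sum_{u=0}^{q-1}e\big(-(\xi_1u+\dots+\xi_du^d)/q\big)\qquad\text{satisfies}\qquad|c_\xi|\le(d-1)q^{-1/2}.$$

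Let $\eta(m)=(2-|m|/q)_+$. Its transform is a multiple of a Fejér kernel, so $\hat\eta\ge0$ and

$$\frac1q\sum_{\xi\bmod q}\hat\eta(\theta+\xi/q)=\sum_{q\mid m}\eta(m)e(m\theta)\le4.$$

For $\mathbf m\in\mathbb Z^d$ put $\eta(\mathbf m)=\prod_l\eta(m_l)$ and

$$\sigma(\mathbf m)=q^{-1}\eta(\mathbf m)\,I\{m_l\equiv m_1^l \bmod q\ \text{ for all } l\},\qquad \nu(\mathbf m)=q^{-d}\eta(\mathbf m).$$

Fourier inversion modulo $q$ gives

$$\sigma(\mathbf m)-\nu(\mathbf m)=q^{-d}\eta(\mathbf m)\sum_{\xi\ne0}c_\xi\,e(\xi\cdot\mathbf m/q).$$

The transform of $\sigma-\nu$ is therefore bounded by $4^d(d-1)q^{-1/2}$. Let $\sigma_j$ and $\nu_j$ be the images of $(q/Q_j)\sigma$ and $(q/Q_j)\nu$ under the linear map

$$\mathbf m\mapsto M_jm_1+\sum_{l=2}^dq^{\,l-2}m_l.$$

Then (13) holds. Since $\eta\ge1$ on $[0,q]$, we have $\sigma_j\ge G_j$.

Finally, an integer has boundedly many preimages in $[-2q,2q]^d$. There are boundedly many choices of $m_1$, because $q^{d-1}\le CM_j$, and then $m_2,m_3,\dots$ are determined successively modulo $q$. As $q^d$ and $qM_j$ are of order $2^j$, the measure $\nu_j$ is flat.

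*Step 5. One class of pairs.* We may assume $k\ge R_n$. Assign $(n,k)$ to the *class* $(j,L)$, where $2^j\le n<2^{j+1}$ and $L$ is the power of two with $4k\le LQ_j<8k$. Write $Q=Q_j$ and $h=A_Lf$. For $j'\le j$ we have $M_{j'}r+1\le2k/Q+1\le L$. So (11) gives, for all pairs of the class,

$$\sum_iw_i\,f\circ T^i\le\frac CQ\sum_{j'\le j}Q_{j'}\sum_{b\in B_{j'}}(G_{j'}h)\circ T^b.$$

The right side involves at most $CQ$ translates of $h$. Outside an event $\Omega_{j,L}$ of probability at most $CQ\,\mathbf P(h>Q)$, we may therefore replace $h$ by $h'=hI\{h\le Q\}$. Next,

$$G_{j'}h'\le\nu_{j'}h+|(\sigma_{j'}-\nu_{j'})h'|.$$

By (12) and (13), outside $\Omega_{j,L}$ the sum is at most $Cf^*+D_{j,L}$, where

$$\|D_{j,L}\|_2\le\frac CQ\sum_{j'\le j}Q_{j'}^{1/2}\|h'\|_2\le CQ^{-1/2}\|h'\|_2.$$

Consequently,

$$(14)\quad \mathbf P(\Omega_{j,L})+\mathbf ED_{j,L}^2\le C\,\mathbf E\min\big(Q,\ (A_Lf)^2/Q\big).$$

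By the Borel–Cantelli lemma, (10) follows if (14) is summable over the classes which occur.

*Step 6. Summation over the classes.* For powers of two $Q$ and $L$ define

$$\Phi(Q,L)=\mathbf E\,\phi_Q(A_Lf),\qquad \phi_Q(y)=\frac{y^2}{y+Q}.$$

Then $0\le\Phi\le\mathbf Ef$, and $\Phi$ is nonincreasing in $Q$. Since

$$\phi_Q(y)-\phi_{2Q}(y)=\frac{Qy^2}{(y+Q)(y+2Q)}\ge\frac16\min(Q,\ y^2/Q),$$

the right side of (14) is at most $C[\Phi(Q,L)-\Phi(2Q,L)]$.

The function $\phi_Q$ is convex and vanishes at zero, so it is superadditive. Also $\phi_{2Q}(2y)=2\phi_Q(y)$. Hence, for $y,z\ge0$,

$$\frac{\phi_{2Q}(y)+\phi_{2Q}(z)}2\le\phi_Q\Big(\frac{y+z}2\Big)\le\frac{\phi_Q(y)+\phi_Q(z)}2.$$

Now $A_{2L}f$ is the mean of two translates of $A_Lf$. Taking expectations, we get

$$\Phi(2Q,L)\le\Phi(Q,2L)\le\Phi(Q,L).$$

Iterating these inequalities gives

$$(15)\quad \Phi(Q',L')\le\Phi(Q,L)\qquad\text{whenever}\qquad Q'\ge Q\ \text{ and }\ Q'L'\ge QL.$$

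In case (a), condition (5) shows that each $j$ occurs in boundedly many classes. It also gives a constant $j_0\ge d$ such that two classes $(j,L)$, $(j',L')$ with $j'\ge j+j_0$ satisfy $Q_{j'}\ge2Q_j$ and $Q_{j'}L'\ge2Q_jL$. For such classes, (15) yields $\Phi(Q_{j'},L')\le\Phi(2Q_j,L)$. Split the classes into finitely many sequences, in each of which $j$ increases by at least $j_0$ at every step. Along each sequence the differences $\Phi(Q_j,L)-\Phi(2Q_j,L)$ telescope to at most $\mathbf Ef$. This proves (a).

In case (b), a class $(j,2^m)$ has $j\ge(m-4)_+$. Each power of two equals $Q_j$ for exactly $d$ values of $j$. Summing first over $j$, and using $\Phi(Q,L)\le\mathbf E\phi_Q(f)$, we bound the total by

$$C\sum_{m\ge0}\mathbf E\,\frac{f^2}{f+Q_{(m-4)_+}}\le C\,\mathbf Ef(1+\log^+f).$$

This proves (b).

*Step 7. The input of Theorem 2.* Put $t=1/(p-1)>1$. Let $Q_{j+1}=2Q_j$ if $2Q_j\le(j+1)^t$, and $Q_{j+1}=Q_j$ otherwise. Then $Q_j$ is of order $j^t$, and $R_n$ is of order $(\log n)^{t+1}=(\log n)^{p'}$.

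We find the phases by a random choice, in the manner of [3]. Let them be independent and uniform on $\{0,\dots,M_j-1\}$. Then $\nu_j=\mathbf EG_j$ is uniform on $\{0,\dots,2^j-1\}$, and so it is flat. For $J=1,2,4,\dots$ put

$$\Sigma_J(\theta)=\sum_{J\le j<2J}Q_j\,|\hat G_j(\theta)-\hat\nu_j(\theta)|^2.$$

By Hoeffding's inequality, each term $X$ of this sum satisfies $\mathbf E\exp(cX)\le2$. The terms are independent, so $\mathbf P(\Sigma_J(\theta)>CJ)<2^{-4J}$ for a large $C$. Moreover, $|\Sigma_J'|\le CJ2^{4J}$. A union bound over $2^{4J}$ equally spaced points shows that some choice of the phases gives

$$(16)\quad \sup_\theta\Sigma_J(\theta)\le CJ.$$

We fix such a choice for every $J$. The input is now nonrandom.

Let $0\le f\in L^p$. For $J\le j<2J$ put $f_J=fI\{f\le J^t\}$ and

$$D_j=|(G_j-\nu_j)f_J|,\qquad D_j'=G_j(f-f_J).$$

By (16), and since $t>1$ and $1+1/t=p$,

$$\sum_j\|D_j\|_2^2\le C\sum_JJ^{1-t}\,\mathbf Ef_J^2\le C\,\mathbf Ef^p,\qquad \sum_j\|D_j'\|_1=\sum_JJ\,\mathbf E(f-f_J)\le C\,\mathbf Ef^p.$$

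The two maximal inequalities of Step 2 and the Borel–Cantelli lemma now show that

$$\zeta_j=\sum_{b\in B_j}\big(D_j^*+(D_j')^*\big)\circ T^b$$

is finite and tends to zero with probability 1.

Apply (11) with $L=\lceil M_jr\rceil+1$, the inequality $G_jf\le\nu_jf+D_j+D_j'$, and (12). Stage $j\ge1$ then contributes at most $Ca_j(f^*+\zeta_j)$, where $a_j=(2^jr+Q_j)/k$. The single term of stage $0$ tends to zero. For each fixed $j$ we have $a_j\to0$, while $\sum_{2^j\le n}a_j\le C$. This gives (10). $\square$

The next theorem shows that the travel in Theorems 1 and 2 cannot be substantially reduced by any regular input. The argument develops the known obstruction to the convergence of moving ergodic averages [1], [2].

**Theorem 3.** *Let the input be regular, let $k_n\to\infty$, and let $k_n\le n^s$ for some $s<1$ and all large $n$. Suppose that either*

$$p=1\ \text{ and }\ \liminf\frac{\log V_n}{\log n}=0,\qquad\text{or}\qquad 1<p\le2\ \text{ and }\ \liminf\frac{V_n}{(\log n)^{p/(p-1)}}=0.$$

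*Then for almost every $x$ there is an ergodic noise with $\mathbf E|Z_1|^p<\infty$ such that $\limsup|g_{n,k_n}(x)|=\infty$ with probability 1.*

**Proof.** We first record a property of all regular inputs. For constants $c_0>0$ and $\Lambda\ge2$, with $\Lambda$ an integer, put

$$S(n,k)=\{i:\ n/\Lambda<i\le n,\ |x_i-x|\le c_0k/n\}.$$

The constants can be chosen so that, for large $k$,

$$(17)\quad ck\le\#S(n,k)<k,\qquad w_i(n,k)\ge c/k\quad\text{for } i\in S(n,k).$$

Indeed, for small $c_0$ the bound on the weights follows from (8) and $K(0)>0$, and fewer than $k$ weights are positive. The window contains at least $c_0k/\beta-1$ of the first $n$ inputs. At most $2c_0k/(\alpha\Lambda)+1$ of these have $i\le n/\Lambda$, so it suffices to take $\Lambda$ large.

Let $N$ be large and $L=\lceil N^s\rceil$. Let $n$ run over the powers of $\Lambda$ in $[2L,N]$, whose number is of order $\log N$. Write $S_n=S(n,k_n)$. Split each $S_n$ into maximal blocks of consecutive integers, and let $U_N(x)$ be the total number of blocks.

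A block can begin at $i$ only if $i$ is the first index in $(n/\Lambda,n]$, or if $x_i$ lies in the window and $x_{i-1}$ does not. The second case occurs for a set of $x$ of measure at most $|x_i-x_{i-1}|$. Therefore

$$(18)\quad \int_0^1U_N(x)\,dx\le V_N+C\log N.$$

Divide the positive integers into cells $I$ of length $L$, and put

$$a(I)=\max_n\sum_{i\in S_n\cap I}w_i(n,k_n).$$

Each block meets at most two cells, and each cell meets at most two of the ranges $(n/\Lambda,n]$. By (17),

$$(19)\quad \#\{I:a(I)>0\}\le2U_N(x),\qquad\sum_Ia(I)\ge c\log N.$$

Fix an irrational $\vartheta$. On the circle define $W_nf(y)=\sum_iw_i(n,k_n)f(y+i\vartheta)$ for all $n$. If $y$ is uniform, then $Z_i=f(y+i\vartheta)-\int f$ is an ergodic noise.

Suppose that the conclusion fails at $x$. Then for every $f\in L^p$ the sequence $W_nf$ is bounded on a set of positive measure. Stein's theorem [16] states that, for bounded translation invariant operators on $L^p$ of the circle with $1\le p\le2$, this implies

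$$\big|\{\sup\nolimits_n|W_nf|>\lambda\}\big|\le C_x\lambda^{-p}\|f\|_p^p.$$

Take an arc $\Delta$ so short that its translates $\Delta+m\vartheta$, $|m|\le3N$, are disjoint. Let $f$ be the indicator of the union of those with $|m|\le L$. For $m\in I$ and $y\in\Delta-m\vartheta$ we have $\sup_nW_nf(y)\ge a(I)$. Hence

$$\#\{I:a(I)>\lambda\}\le3C_x\lambda^{-p}.$$

So the $m$th largest of the numbers $a(I)$ is at most $(3C_x/m)^{1/p}$. Summing over $m$ and using (19), we obtain for all large $N$

$$\log U_N(x)\ge c_x\log N\quad\text{if } p=1,\qquad U_N(x)\ge c_x(\log N)^{p/(p-1)}\quad\text{if } p>1.$$

By (18), the hypothesis on $V_N$ and Fatou's lemma, this can hold only on a null set of $x$. For $p=1$ one first applies Jensen's inequality to $\log U_N$. $\square$

Thus, for $k_n$ of order $n^s$ and $1<p<2$, Theorems 2 and 3 give the exact order of the necessary travel. For $p\ge2$ we have not determined this order.

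The lower bound in (5) and the logarithm in Theorem 1(b) are needed even for independent errors.

**Theorem 4.** *Let the input be regular, $g=0$ and $x\in(0,1)$.*

*(a) Let $k_n\le n$ be nondecreasing and unbounded, and suppose that the left inequality in (5) fails for all $C,t_1>0$. Then (6) fails for some independent, identically distributed, symmetric and integrable noise.*

*(b) Let $k_n'=n^s$ and $k_n''=n^{s'}$, where $0<s<s'<1$. Then (7) fails for every independent, identically distributed, symmetric noise with $\mathbf E|Z_1|\log^+|Z_1|=\infty$.*

**Proof.** We use the counting argument of Jamison, Orey and Pruitt [8]. Let $\Pi(\lambda)$ be the number of $i$ such that $\lambda w_i(n,k)\ge1$ for some allowed pair $(n,k)$. Suppose that $\mathbf E\,\Pi(|Z_1|)=\infty$. By the second Borel–Cantelli lemma, there are then almost surely pairs with arbitrarily large $n$ for which $\max_iw_i|Z_i|\ge1$. Given all the $|Z_i|$, symmetry shows that each such pair has $|\sum w_iZ_i|\ge1$ with probability at least $1/2$. Hence almost sure convergence fails.

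In case (a), for every $m$ there are arbitrarily large $n$ with $k_{\Lambda^mn}\le2k_n$. Apply (17) at the times $\Lambda n,\dots,\Lambda^mn$. The resulting sets are disjoint, so $\Pi(2k_n/c)\ge cmk_n$. We can therefore choose $1\le\lambda_1<\lambda_2<\cdots$ with $\Pi(\lambda_m)\ge2^m\lambda_m$. Let $|Z_1|=\lambda_m$ with probability $2^{-m}/\lambda_m$, and let $Z_1=0$ otherwise. Then $\mathbf E|Z_1|=1$ and $\mathbf E\,\Pi(|Z_1|)=\infty$.

In case (b), apply (17) with a fixed $k$ and all powers $n$ of $\Lambda$ between $k^{1/s'}$ and $k^{1/s}$. This gives $\Pi(\lambda)\ge c\lambda\log\lambda$ for large $\lambda$. $\square$

## 3. APPLICATIONS IN DYNAMICAL SYSTEM IDENTIFICATION

Because the inputs (3) move slowly, they can be applied to a system with memory in one uninterrupted run. In this section the input and $k_n$ are as in Theorem 1(a), and $0<x<1$.

We shall use the following remark. Fix $m$ and $\delta>0$, and call a time $i$ *settled* if $x_i,x_{i-1},\dots,x_{i-m}$ all lie within $\delta$ of $x$. Since $r\to0$ and $M_j\to\infty$, only $O(R_n)$ times of positive weight are unsettled when $n$ is large. By (8), their total weight tends to zero.

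Consider first a nonlinear dynamic system

$$Y_i=F(x_i,x_{i-1},\dots;\ \xi_i),$$

where $x_i=0$ for $i\le0$ and $\{\xi_i\}$ is a stationary ergodic disturbance. The variable $\xi_i$ may contain the whole past of the process and measurement noises. Let $F$ be measurable, and continuous in the input sequence for the product topology, that is, let the memory fade. Assume that $\Psi(\xi_1)=\sup|F(\,\cdot\,;\xi_1)|$ is integrable. Then algorithm (2) recovers the static characteristic:

$$g_{n,k_n}(x)\to\mathbf EF(x,x,\dots;\ \xi_1)\qquad\text{with probability 1.}$$

Indeed, by Theorem 1(a) the weighted average of any integrable function of $\xi_i$ converges to its mean. This applies to $F(x,x,\dots;\xi_i)$. At settled times, $Y_i$ differs from this value by at most a modulus of continuity $D_{m,\delta}(\xi_i)$. By dominated convergence, the mean of this modulus tends to zero as $m\to\infty$ and $\delta\to0$. At the other times the difference is at most $2\lambda+2\Psi I\{\Psi>\lambda\}$, and $\lambda$ may be taken arbitrarily large.

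Next consider a stable linear discrete-time system of unknown, possibly infinite, order:

$$y_i=\sum_{l\ge0}\kappa_lu_{i-l}+Z_i,\qquad\sum_l|\kappa_l|<\infty,\qquad H(\omega)=\sum_l\kappa_le(-l\omega).$$

Apply the swept sine $u_i=\cos2\pi\theta_i$, where $\theta_i=(x_1+\dots+x_i)/2$ and $u_i=0$ for $i\le0$. Use $Y_i=2y_ie(-\theta_i)$ in (2), and put $\omega=x/2$. Let the noise be strictly stationary and integrable, with no spectral line at $\omega$. By this we mean that $n^{-1}\sum_{i\le n}Z_ie(-i\omega)\to0$ in probability. Then

$$g_{n,k_n}(x)\to H(\omega)\qquad\text{with probability 1.}$$

For the proof, note that $|\theta_i-\theta_{i-1}-\omega|\le r$ whenever $w_i>0$. Summation by parts and (9) therefore give, for $a=1,2$ and every bounded sequence $\{b_i\}$,

$$(20)\quad \sum_iw_i\,e(-a\theta_i)\big(b_i-e(-a\omega)b_{i+1}\big)\to0.$$

The noise-free part of $Y_i$ is bounded. At settled times it is arbitrarily close to $H(\omega)+H(-\omega)e(-2\theta_i)$, provided that $m$ is large and then $\delta$ is small. Since $e(-2\omega)\ne1$, the second term averages to zero by (20) with $a=2$ and $b_i=1$.

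By uniform integrability, the averages in the hypothesis on the noise also tend to zero in $L^1$. Hence $Z$ is an $L^1$ limit of functions $\psi-e(-\omega)\,\psi\circ T$ with $\psi$ bounded. These contribute nothing in the limit, by (20) with $a=1$, and the remainder is controlled by (10) as in Step 2. Thus the amplitude at $\omega$, and also the phase if $H(\omega)\ne0$, are identified from a single record.
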